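# Wasserstein-Constrained Data Perturbations: The Projection Theorem from a Single Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stress tests for black-box models can be built by moving the data as little as possible, in Wasserstein distance, until prescribed moments are met. Laurindo Monteiro and Loubes (2026) describe the result as a push-forward by a pointwise minimization. We give a short, self-contained proof of this projection theorem. It separates one convex subset of $\mathbb R^{k+1}$ from the origin, where $k$ is the number of constraints, and uses no Kantorovich duality, subdifferential calculus or measurable selection. The "only if" half of the printed statement is false in general, for two independent reasons. We prove the "if" half as printed, and a corrected equivalence for every data distribution and every feasible target. The printed equivalence follows once the two obstructions are excluded.

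## 1 Introduction

A model can be audited by asking how its outputs change when a statistic of its inputs, such as mean age or brightness, is set to a new value. Laurindo Monteiro and Loubes (2026) replace the data distribution $Q$ by a nearest distribution $P^*$ satisfying $\int\Phi\,dP^*=t$. Their main theorem (their Theorem 1) asserts that $P^*$ is such a projection if and only if

$$P^*={T_{\lambda^*}}_\#Q,\qquad T_\lambda(y)\in\arg\min_x\{\|x-y\|^2-\lambda^\top\Phi(x)\},\qquad \int\Phi(T_{\lambda^*})\,dQ=t\tag{$\star$}$$

for some $\lambda^*\in\mathbb R^k$.

The "only if" half needs two corrections. First, a data point with several minimizers may have to be split among them (Example 7). Second, an extreme target $t$ may admit no multiplier unless the minimum is restricted to the region that feasible distributions can occupy (Example 8). With these two changes, the equivalence holds with no further assumption.

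Our proof compares an optimal perturbation only with competitors of one kind: *on an event $A$, send the data to a fixed point $z$*. No mixture of these competitors can preserve the moments and lower the cost, so a hyperplane gives a multiplier. Since $A$ is arbitrary, the inequality supplied by that hyperplane is already the pointwise minimality in $(\star)$.

**Contributions.** We prove the corrected theorem by this argument (Theorem 1). The proof is in Appendix A.1, and its one tool is proved in Appendix B. We then deduce the push-forward form $(\star)$ (Corollary 3) and the dual formula (Corollary 5). The domain need not be compact, so the closed-form examples on $\mathbb R^d$ are covered too.

## 2 Related work

**Wasserstein projections under moment constraints.** Laurindo Monteiro and Loubes (2026) combine a multiplier rule in the space of measures, the subdifferential of $\mathcal W_2^2$, and Kantorovich duality. Their computation checks that the candidate $(\star)$ is optimal, which is the "if" half. Lafargue et al. (2025) state the same theorem for empirical measures. For empirical $Q$, Blanchet, Kang and Murthy (2019) derive the dual formula from duality for moment problems. The closest correct result is that of Le Corre, Bušić and Meyn (2022). For compact domains and interior targets, they prove dual attainment as a limit of entropic regularizations, and locate optimal couplings by complementary slackness. In that case the conclusion of Theorem 1 is known, and only our proof differs.

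**Short duality proofs.** The simplest earlier arguments we know have two stages. Convex analysis of a value function produces a multiplier, and a second theorem makes the resulting integral condition pointwise. In distributionally robust optimization, Zhang, Yang and Gao (2022) use the Legendre transform and then an interchangeability principle, which they relate to measurable projection and selection. For two fixed marginals, Moameni and Temgoua (2026) use a subgradient and then Kantorovich duality. Our argument needs neither the value function nor the second theorem.

**Classical multiplier rules.** The ideas we combine are old. The sufficiency argument is the Lagrangian bound of Everett (1963). Separating a convex set of local modifications is the pattern of needle variations (Pontryagin et al., 1962). Pointwise multiplier rules under integral constraints appear in Aumann and Perles (1965) and Arkin and Levin (1972). Restricting to the support of the feasible family is standard for entropic projections (Csiszár and Shields, 2004), and is a form of facial reduction (Borwein and Wolkowicz, 1981).

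## 3 Methodology

Let $\Omega\subset\mathbb R^d$ be closed, and let $\mathcal P_2(\Omega)$ be the set of Borel probability measures on $\Omega$ with finite second moment. A *coupling* of $P$ and $Q$ is a pair of random vectors $X\sim P$, $Y\sim Q$, and

$$\mathcal W_2^2(P,Q)=\min_{(X,Y)}\mathbb E\|X-Y\|^2 .$$

As in the source paper, we use the standard fact that this minimum is attained (Santambrogio, 2015, Theorem 1.7).

Fix $Q\in\mathcal P_2(\Omega)$, a continuous map $\Phi:\Omega\to\mathbb R^k$, and $t\in\mathbb R^k$. We assume throughout that

$$D=\Big\{P\in\mathcal P_2(\Omega):\ \Phi\in L^1(P),\ \int\Phi\,dP=t\Big\}$$

is nonempty, and we study

$$\min_{P\in D}\ \mathcal W_2^2(P,Q).\tag{P}$$

When $\Omega$ is compact, the integrability conditions are automatic and (P) is the problem of the source paper.

Let $\Omega_t$ be the closure of the union of the supports of all $P\in D$. Every $P\in D$ is concentrated on $\Omega_t$. A continuous function that vanishes $P$-almost everywhere for every $P\in D$ vanishes on each support, and hence on $\Omega_t$.

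**Notation.** We write $H_\lambda(x,y)=\|x-y\|^2-\lambda^\top\Phi(x)$ and $\psi_\lambda(y)=\inf_{x\in\Omega_t}H_\lambda(x,y)$. As an infimum of continuous functions, $\psi_\lambda$ is upper semicontinuous and therefore Borel. The convex hull and relative interior are denoted by $\operatorname{conv}$ and $\operatorname{ri}$.

## 4 Theoretical analysis

Proofs are in Appendix A, the separation lemma is in Appendix B, and the counterexamples are in Appendix C.

### 4.1 Projection theorem

**Theorem 1.** *A measure $P^*\in\mathcal P_2(\Omega)$ solves (P) if and only if there are $\lambda^*\in\mathbb R^k$ and a coupling $(X,Y)$ of $P^*$ and $Q$ such that*

$$X\in\arg\min_{x\in\Omega_t}\{\|x-Y\|^2-{\lambda^*}^\top\Phi(x)\}\ \text{ a.s.},\qquad \mathbb E\,\Phi(X)=t.\tag{1}$$

*A vector $\lambda^*$ that works for one solution works for all of them.*

**Remark 2.** If $t\in\operatorname{ri}\operatorname{conv}\Phi(\Omega)$, then $\Omega_t=\Omega$. Indeed, let $z\in\Omega$. For small $\eta>0$, the point $t+\eta(t-\Phi(z))$ lies in $\operatorname{conv}\Phi(\Omega)$, so it equals $\int\Phi\,dP'$ for a finitely supported $P'$. Then $(P'+\eta\delta_z)/(1+\eta)$ belongs to $D$ and has an atom at $z$.

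### 4.2 Push-forward form

As in $(\star)$, let $T_\lambda$ denote a Borel map with $T_\lambda(y)\in\arg\min_{x\in\Omega}H_\lambda(x,y)$ for $Q$-almost every $y$. Say that $\lambda$ has *no ties* if this set of minimizers has at most one element for $Q$-almost every $y$.

**Corollary 3.**

*(i) If $\int\Phi(T_{\lambda^*})\,dQ=t$, then ${T_{\lambda^*}}_\#Q$ solves (P). If also $\lambda^*$ has no ties, it is the only solution.*

*(ii) Conversely, let $t\in\operatorname{ri}\operatorname{conv}\Phi(\Omega)$, let $P^*$ solve (P), and suppose that the multiplier $\lambda^*$ of Theorem 1 has no ties. Then $P^*$ has the form $(\star)$.*

*(iii) A vector $\lambda$ has no ties if $\Omega$ is convex and $H_\lambda(\cdot,y)$ is strictly convex. If $Q$ is absolutely continuous, no $\lambda$ has ties.*

**Remark 4.** The source paper minimizes sometimes over $\Omega$ and sometimes over $\mathbb R^d$. Both readings are covered. We may take $\Omega=\mathbb R^d$, and a minimizer over $\mathbb R^d$ that lies in a smaller $\Omega$ also minimizes over $\Omega$. Examples 7 and 8 show that neither hypothesis of (ii) can be dropped, under either reading.

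### 4.3 Practical computations

For $\Omega=\mathbb R^d$ and $\Phi(x)=x_1$, the unique minimizer is $T_\lambda(y)=y+\lambda e_1/2$. By Corollary 3(i), the only solution is the translate of $Q$ given by $\lambda^*=2(t-\int y_1\,dQ)$.

For images, take $\Omega=[0,1]^d$ and $\Phi(x)=\frac1d\sum_jx_j$. The unique minimizer adds $\lambda/(2d)$ to each pixel and clips the result to $[0,1]$. The mean brightness after clipping varies continuously from $0$ to $1$ as $\lambda$ runs over $[-2d,2d]$. Choosing $\lambda^*$ to make it equal to $t$ gives the only solution.

### 4.4 Dual formulation

**Corollary 5.** *If (P) has a solution, which is always the case for compact $\Omega$, then*

$$\min_{P\in D}\mathcal W_2^2(P,Q)=\max_{\lambda\in\mathbb R^k}\Big\{\lambda^\top t+\int\psi_\lambda\,dQ\Big\}.$$

For compact $\Omega$ and $\Omega_t=\Omega$, this is the dual formula of Laurindo Monteiro and Loubes (2026).

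## 5 Conclusion

**Discussion.** The projection theorem can be proved without first establishing a duality theorem. It is enough to test an optimal coupling against replacements by a single point and to separate once in finite dimension. The same lines handle atoms, unbounded domains and extreme targets.

**Limitations.** The printed "only if" statement cannot be proved without changes, because it is false. Theorem 1 replaces it, and Corollary 3(ii) gives conditions under which it holds verbatim. On unbounded domains we characterize solutions but do not claim that one exists. The source paper's consistency theorem and inequality constraints are not treated here.

## References

- V. I. Arkin and V. L. Levin. Convexity of values of vector integrals, theorems on measurable choice and variational problems. *Russian Math. Surveys* 27(3), 1972.
- R. J. Aumann and M. Perles. A variational problem arising in economics. *J. Math. Anal. Appl.* 11, 1965.
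- J. Blanchet, Y. Kang and K. Murthy. Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.* 56, 2019.
- J. M. Borwein and H. Wolkowicz. Facial reduction for a cone-convex programming problem. *J. Austral. Math. Soc. Ser. A* 30, 1981.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.
- I. Csiszár and P. C. Shields. *Information Theory and Statistics: A Tutorial*. Now Publishers, 2004.
- H. Everett. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Oper. Res.* 11, 1963.
- V. Lafargue, A. Laurindo Monteiro, E. Claeys, L. Risser and J.-M. Loubes. Exposing the illusion of fairness: auditing vulnerabilities to distributional manipulation attacks. arXiv:2507.20708, 2025.
- A. Laurindo Monteiro and J.-M. Loubes. Evaluating black-box vulnerabilities with Wasserstein-constrained data perturbations. arXiv:2603.15867, 2026.
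- T. Le Corre, A. Bušić and S. Meyn. Feature projection for optimal transport (also titled *Moment constrained optimal transport for control applications*). arXiv:2208.01958, 2022.
- A. Moameni and R. Y. Temgoua. Uniqueness and dual attainment for constrained Monge–Kantorovich problems. arXiv:2612.49579, 2026.
- L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko. *The Mathematical Theory of Optimal Processes*. Interscience, 1962.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.
- L. Zhang, J. Yang and R. Gao. A simple and general duality proof for Wasserstein distributionally robust optimization. arXiv:2205.00362, 2022.

## A Proofs and additional results

### A.1 Proof of Theorem 1

**Sufficiency.** Assume (1). Then $P^*\in D$, and $\psi_{\lambda^*}(Y)=H_{\lambda^*}(X,Y)$ is integrable. For any $P\in D$, with an optimal coupling $(X',Y')$ of $P$ and $Q$,

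$$\mathcal W_2^2(P,Q)-{\lambda^*}^\top t=\mathbb E H_{\lambda^*}(X',Y')\ \ge\ \int\psi_{\lambda^*}\,dQ=\mathbb E H_{\lambda^*}(X,Y)\ \ge\ \mathcal W_2^2(P^*,Q)-{\lambda^*}^\top t .$$

So $P^*$ is optimal. If $P$ is also optimal, the first inequality is an equality. Then $H_{\lambda^*}(X',Y')=\psi_{\lambda^*}(Y')$ almost surely, so the same $\lambda^*$ works for $P$.

**Necessity.** Let $P^*$ solve (P), and let $(X,Y)$ be an optimal coupling of $P^*$ and $Q$. Let $V\subset\mathbb R^k$ be the linear span of $\{\Phi(z)-t:z\in\Omega_t\}$. For $z\in\Omega_t$, consider the integrable random vector

$$U_z=\big(\Phi(X)-\Phi(z),\ \|z-Y\|^2-\|X-Y\|^2\big)\in V\times\mathbb R .$$

If we replace $X$ by $z$ on an event $A$, the two components of $\mathbb E[\mathbf 1_AU_z]$ are the decrease in the moment vector and the increase in cost. Set

$$C=\operatorname{conv}\big\{\mathbb E[\mathbf 1_AU_z]+(0,\varepsilon):\ z\in\Omega_t,\ A\text{ an event},\ \varepsilon>0\big\}.$$

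Then $0\notin C$. Otherwise, mixing the joint laws of finitely many modified pairs, with the weights that represent $0$, would give a coupling with $Q$ that has the same moments and a strictly smaller cost. This contradicts the optimality of $P^*$.

By Lemma 6, some nonzero $(\lambda,a)\in V\times\mathbb R$ has nonnegative inner product with every point of $C$. Taking $A=\emptyset$ gives $a\ge0$. Letting $\varepsilon\to0$ gives $\mathbb E[\mathbf 1_A\,(\lambda,a)^\top U_z]\ge0$ for every event $A$, so $(\lambda,a)^\top U_z\ge0$ almost surely. That is, for each $z\in\Omega_t$,

$$a\|X-Y\|^2-\lambda^\top\Phi(X)\ \le\ a\|z-Y\|^2-\lambda^\top\Phi(z)\qquad\text{a.s.}\tag{2}$$

Suppose that $a=0$. Taking expectations in (2) shows that $\lambda^\top(\Phi-t)\le0$ on $\Omega_t$. This continuous function has integral zero under every $P\in D$, so it vanishes on $\Omega_t$. Thus $\lambda\in V$ is orthogonal to $V$, and $(\lambda,a)=0$, a contradiction.

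Hence $a>0$, and we set $\lambda^*=\lambda/a$. Almost surely, (2) holds simultaneously for all $z$ in a countable dense subset of $\Omega_t$, and then for all $z\in\Omega_t$ by continuity. Since $X\in\Omega_t$ almost surely and $\mathbb E\,\Phi(X)=t$, this is (1). $\qquad\blacksquare$

### A.2 Proof of Corollary 3

(i) Let $Y\sim Q$ and $X=T_{\lambda^*}(Y)$. For a fixed $z\in\Omega$, minimality gives $\|X-Y\|^2\le H_{\lambda^*}(z,Y)+{\lambda^*}^\top\Phi(X)$, so $X$ has a finite second moment. Its law therefore lies in $D$, and $X\in\Omega_t$ almost surely. As $X$ minimizes over $\Omega$, it also minimizes over $\Omega_t$, and Theorem 1 applies.

In particular, the minima over $\Omega_t$ and over $\Omega$ agree for $Q$-almost every $y$. If there are no ties, the last assertion of Theorem 1 forces every solution to be the law of $T_{\lambda^*}(Y)$.

(ii) By Remark 2, $\Omega_t=\Omega$. So the coupling of Theorem 1 lies almost surely in the closed set

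$$\Gamma=\{(x,y)\in\Omega\times\Omega:\ H_{\lambda^*}(x,y)\le H_{\lambda^*}(z,y)\text{ for all }z\in\Omega\}.$$

Write $\operatorname{pr}(x,y)=y$. This map sends closed sets to $\sigma$-compact sets, which are Borel. Hence there is a Borel set $B\subset\operatorname{pr}\Gamma$ with $Q(B)=1$ on which the minimizer $T_{\lambda^*}(y)$ is unique. For closed $F$, its preimage is the Borel set $B\cap\operatorname{pr}(\Gamma\cap(F\times\Omega))$. Extended by a constant outside $B$, the map $T_{\lambda^*}$ is thus Borel, and $X=T_{\lambda^*}(Y)$ almost surely. Now (1) gives $(\star)$.

(iii) A strictly convex function has at most one minimizer on a convex set. For the second claim we use the argument of Brenier (1991). The function

$$u(y)=\sup_{x\in\Omega}\{2x^\top y-\|x\|^2+\lambda^\top\Phi(x)\}$$

is convex on $\mathbb R^d$. If $x$ minimizes $H_\lambda(\cdot,y)$, then $u(y)$ is finite and $2x$ is a subgradient of $u$ at $y$. A proper convex function is differentiable almost everywhere in the interior of its domain (Rockafellar, 1970, Theorem 25.5), and the boundary of a convex set is Lebesgue-null. So ties occur only on a Lebesgue-null set. $\qquad\blacksquare$

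### A.3 Proof of Corollary 5

Take $(X,Y)$ and $\lambda^*$ from the necessity part of A.1. For every $\lambda$,

$$\lambda^\top t+\int\psi_\lambda\,dQ\ \le\ \lambda^\top t+\mathbb E H_\lambda(X,Y)=\mathcal W_2^2(P^*,Q),$$

where the left side may be $-\infty$. By (1), equality holds at $\lambda^*$.

If $\Omega$ is compact, the joint laws with first marginal in $D$ and second marginal $Q$ form a nonempty weakly compact set. The cost is continuous on this set, so (P) has a solution. $\qquad\blacksquare$

## B Separation in finite dimension

We include the usual proof of this textbook fact for completeness.

**Lemma 6.** *Let $C$ be a nonempty convex subset of a finite-dimensional Euclidean space, with $0\notin C$. Then some unit vector $\xi$ satisfies $\xi^\top w\ge0$ for all $w\in C$.*

*Proof.* For a nonempty finite $F\subset C$, let $w_0\ne0$ be the point of least norm in $\operatorname{conv}F$. For $w\in F$, the function $s\mapsto\|w_0+s(w-w_0)\|^2$ has nonnegative derivative at $0$, so $w_0^\top w\ge\|w_0\|^2>0$. The compact sets $\{\xi:\|\xi\|=1,\ \xi^\top w\ge0\}$, for $w\in C$, therefore have the finite intersection property. Hence they have a common point. $\qquad\blacksquare$

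## C Examples

Both examples satisfy the standing assumptions of the source paper. In each, (P) has a unique solution, and it is not of the form $(\star)$.

**Example 7 (Mass splitting).** Take $\Omega=[0,1]$, $Q=\delta_0$, $\Phi(x)=x^3$ and the interior target $t=1/2$. Every $P\in D$ satisfies

$$\mathcal W_2^2(P,Q)=\int x^2\,dP\ \ge\ \int x^3\,dP=\tfrac12,$$

with equality exactly when $P$ is concentrated on $\{0,1\}$. The unique solution is $\frac12(\delta_0+\delta_1)$, whereas every push-forward of $Q$ is a Dirac mass. Theorem 1 holds with $\lambda^*=1$, for which the minimizers of $H_1(x,0)=x^2-x^3$ are $0$ and $1$.

**Example 8 (No multiplier on $\Omega$).** Let $\Omega$ be the closed unit disc in $\mathbb R^2$, and take $Q=\delta_{e_2}$, $\Phi(x)=x_1$ and $t=1$. Then $D=\{\delta_{e_1}\}$, so $\delta_{e_1}$ is the solution. For every $\lambda$,

$$H_\lambda\big((\cos\theta,\sin\theta),e_2\big)=2-2\sin\theta-\lambda\cos\theta$$

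has derivative $-2$ at $\theta=0$. Thus $e_1$ never minimizes $H_\lambda(\cdot,e_2)$, either on $\Omega$ or on $\mathbb R^2$. Here the constraint is linear and $H_\lambda(\cdot,y)$ is strongly convex, so neither property guarantees a multiplier. Theorem 1 holds with $\Omega_t=\{e_1\}$.
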